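\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{hyperref}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\bx}{\bs{x}}
\newcommand{\bw}{\bs{\omega}}
\newcommand{\bt}{\bs{\theta}}
\newcommand{\bu}{\bs{u}}
\newcommand{\bg}{\bs{g}}
\newcommand{\be}{\bs{e}}
\newcommand{\bz}{\bs{\zeta}}
\newcommand{\bD}{\bs{\Delta}}
\newcommand{\bA}{\bs{A}}
\newcommand{\bB}{\bs{B}}
\newcommand{\bI}{\bs{I}}
\newcommand{\bJ}{\bs{J}}
\newcommand{\bK}{\bs{K}}
\newcommand{\bS}{\bs{\Sigma}}
\newcommand{\fA}{\mathcal{A}}
\newcommand{\fN}{\mathcal{N}}
\newcommand{\fR}{\mathcal{R}}
\newcommand{\sR}{\mathbb{R}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\TT}{^{\mathrm{T}}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Homotopy Relaxation Training of Two-Layer ReLU Neural Networks at Subquadratic Width}
\author{Claude}
\date{Autonomous unpublished manuscript}
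\titlerunning{HRTA at Subquadratic Width}
\institute{}
\maketitle

\begin{abstract}
In this paper, we show that the Homotopy Relaxation Training Algorithm (HRTA) of Yang, Chen and Hao can fit $n$ arbitrary inputs with far fewer than $n^2$ neurons. Their convergence theorem needs width of order $n^4$ and stops at certain exit times. We prove convergence to zero loss, at the full rate of the neural tangent kernel (NTK) and from the standard Gaussian initialization, at width $\tilde O(n^{5/3}\lambda^{-3})$ in every dimension, where $\lambda$ is the normalized smallest eigenvalue of the NTK. This holds for all bounded labels once the homotopy parameter is sufficiently relaxed. Without relaxation, the exponent $5/3$ holds for targets of moderate kernel norm and for Gaussian random labels, which is new even for ordinary ReLU training. The proof compares training with a flow that preserves the Gaussian law of the neurons exactly.
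\end{abstract}

\section{Introduction}

Neural networks (NNs) with ReLU activation are routinely trained to zero loss, although the loss is neither convex nor smooth. For wide networks, the neural tangent kernel (NTK) \cite{jacot} explains this: the Gram matrix of the dynamics stays near its infinite-width limit, whose smallest eigenvalue $\lambda$ sets the decay rate. A central question is how large the width $m$ must be for $n$ samples.

Yang, Chen and Hao \cite{ych} proposed the homotopy relaxation training algorithm (HRTA). It uses the activation $\sigma_s(z)=(1-s)z+s\max\{z,0\}$ and changes $s$ between iterations; the choice $s>1$ is called relaxation. Their main result \cite[Theorem 2]{ych} treats two iterations with positive, possibly large, parameters and needs width of order $n^4$. It gives exponential decay until the Gram matrix leaves a neighborhood of its starting value, and so does not show that the loss tends to zero.

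More is known for a fixed ReLU activation. We omit logarithms in the following bounds. For arbitrary inputs, Du et al.\ \cite{du} need width $n^6\lambda^{-4}$, and Song and Yang \cite{sy} need $n^4\lambda^{-4}$; the latter also record Lee's conjecture that nearly linear width is enough. The bound $n\|\bs X\|^6\lambda^{-4}$ of Oymak and Soltanolkotabi \cite{os}, with $\bs X$ the input matrix, is still quartic for correlated inputs. Quadratic width was reached by Nguyen \cite{nguyen}, for LeCun's initialization and at the rate of the output layer alone, and by Munteanu et al.\ \cite{mosw}, for a paired initialization with zero output. The subquadratic results for the squared loss that we know of need isotropic random or nearly orthogonal inputs \cite{razborov,pc,dana}, a smooth activation \cite{song}, or a specially chosen initialization \cite{nguyen}. Guo, Li and Lerman \cite{gll} study how the slope of a leaky ReLU affects the rate, for deep networks of width $n^5$.

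In this paper, we go below quadratic width for arbitrary inputs, with the network and the initialization of \cite{ych}. Suppose that the labels are $\bs f$ plus Gaussian noise of variance $\beta^2\ge0$, and that $\bs f$ has kernel norm at most $Y$. Theorem \ref{main} shows that, up to logarithms and a polynomial in the number of iterations, the width
\[
\lambda^{-3}\Big(\big(1+\beta^2/\lambda\big)\,n^{5/3}+nY^2\Big)
\]
keeps the Gram matrix within a factor $1\pm\varepsilon$ of the NTK for all time. Relaxation reduces $Y$ in proportion to $1/s$, so the width $n^{5/3}\lambda^{-3}$ suffices for all bounded labels once $s\ge\max\{4,n^{1/6}\lambda^{-1/2}\}$ (Corollary \ref{cor}). For worst-case labels and bounded $s$, our bound remains quadratic in $n$.

A large $s$ resembles the output scaling of lazy training \cite{cob}, but it also multiplies the random initial output, which is the real obstacle. Removing that output can move the parameters by about $\sqrt n$, whereas our uniform control of the Jacobian extends only to distance about $\sqrt{m/n}$. These two lengths agree at $m=n^2$. We therefore let the center of the ball move. Its hidden weights follow a flow that preserves the Gaussian law, so the estimates available at initialization hold again at every time. This flow has the form of a Nos\'e--Hoover thermostat \cite{hoover,kbb}. We also borrow the kernel norm from \cite{arora}, the comparison with a reference parameter from \cite{jt}, the frequency splitting of the large sieve \cite{mont}, and the sampling and chaining arguments of Dudley \cite{dudley}.

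Section \ref{HRTA} recalls the algorithm. Section \ref{analysis} contains the convergence analysis, and Section \ref{conclusion} states what remains open. The standard inequalities that we use are collected in the appendix.

\section{Homotopy Relaxation Training Algorithm}\label{HRTA}

We are given inputs $\bx_1,\dots,\bx_n\in\sR^d$ with $0<|\bx_i|\le1$, and labels $\bs y=\bs f+\bs\xi$. Here $\bs f\in\sR^n$ is arbitrary and $\bs\xi\sim\fN(\bs0,\beta^2\bI)$; the case $\beta=0$ is that of deterministic labels. The samples from $[0,1]^d$ used in \cite{ych} are covered after dividing inputs and labels by $\sqrt d$, which only rescales time. With $\bt=(a_k,\bw_k)_{k=1}^m$, the network and the loss are
\[
\phi_s(\bx;\bt)=\frac1{\sqrt m}\sum_{k=1}^m a_k\sigma_s(\bw_k\cdot\bx),\qquad
\fR_{S,s}(\bt)=\frac1{2n}\sum_{i=1}^n|\phi_s(\bx_i;\bt)-y_i|^2 .
\]
Fix parameters $s_1,\dots,s_M>0$. The HRTA draws $\bt(0)\sim\fN(\bs0,\bI)$, independently of $\bs\xi$, and in its $p$-th iteration solves
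\begin{equation}\label{flow}
\dot\bt(t)\in-\partial\fR_{S,s_p}(\bt(t)),\qquad t\in[t_{p-1},t_p),
\end{equation}
where $0=t_0<t_1<\dots<t_M=\infty$. The switching times may depend on the trajectory. Ordinary ReLU training is the case $M=1$, $s_1=1$.

\begin{remark}
In \eqref{flow}, $\partial$ is the Clarke subdifferential \cite{clarke}. A solution is a locally absolutely continuous curve that satisfies the inclusion almost everywhere. Solutions exist for all time \cite{ac} but need not be unique, and our results hold for each of them.
\end{remark}

\section{Convergence Analysis}\label{analysis}

We first study the kernel at a Gaussian parameter (Proposition \ref{static}) and the gradient produced by a Gaussian residual (Proposition \ref{osc}). We then construct the moving center (Proposition \ref{shadow}). Theorem \ref{main} follows by showing that the HRTA stays near this center.

\subsection{Preliminaries}

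We use the following notation.

\textbf{1}. $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the operator norm and $\|\cdot\|_F$ the Frobenius norm. $C$ denotes absolute constants, and $\bar\bx_i=\bx_i/|\bx_i|$.

\textbf{2}. Put $\kappa_p=\max\{1,s_p\}$ and $\varphi_p=\sigma_{s_p}/\kappa_p$. The two slopes of $\varphi_p$ lie in $[-1,1]$ and differ by at most $1$. Put $\Phi_p(\bt)=\kappa_p^{-1}(\phi_{s_p}(\bx_i;\bt))_{i=1}^n$ and, suppressing the index $p$,
\[
F_{\bu}(\bw)=\sum_{i=1}^n u_i\varphi_p(\bw\cdot\bx_i),\qquad \bu\in\sR^n .
\]

\textbf{3}. A weight $\bw$ is \emph{regular} if $\bw\cdot\bx_i\ne0$ for all $i$. When all $\bw_k$ are regular, the Jacobian $\bJ$ of $\Phi_p$ is given by
\[
\bJ\TT\bu=m^{-1/2}\big(F_{\bu}(\bw_k),\,a_k\nabla F_{\bu}(\bw_k)\big)_{k=1}^m .
\]
In general, $\mathcal J_p(\bt)$ is the convex hull of the limits of such Jacobians at $\bt$. Then $\nabla F_{\bu}(\bw_k)$ stands for the corresponding convex combination of gradients at nearby regular weights. An absolutely continuous function has zero derivative almost everywhere on its zero set. Hence, along any absolutely continuous curve, $\frac{\mathrm d}{\mathrm dt}\Phi_p=\bJ\dot\bt$ for almost every $t$ and all $\bJ\in\mathcal J_p(\bt)$.

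\textbf{4}. In all proofs we multiply the time in the $p$-th iteration by $\kappa_p^2/n$. Then \eqref{flow} becomes
\begin{equation}\label{nflow}
\dot\bt=-\bJ\TT\be,\qquad \be=\Phi_p(\bt)-\bs y/\kappa_p,\qquad \bJ\in\mathcal J_p(\bt).
\end{equation}

\textbf{5}. Fix $\varepsilon,\delta\in(0,\frac12]$ and put $L=2M\varepsilon^{-1}\log(em/\delta)$. We write $a\lesssim b$ if $a\le L^cb$ with an absolute exponent $c$. An estimate holds \emph{with overwhelming probability} (w.o.p.) if, for each fixed $D$, it fails with probability at most $e^{-DL}$, where $c$ may depend on $D$. This property survives a union of $e^{CL}$ estimates. Only one absolute value of $D$ is needed in the end.

\subsection{Gradient descent kernel}

The infinite-width Gram matrix is $\bK(s)=\bK^{[a]}(s)+\bK^{[\bw]}(s)$, where, for $\bw\sim\fN(\bs0,\bI)$,
\begin{align*}
K^{[a]}_{ij}(s)&=\EE\,\sigma_s(\bw\cdot\bx_i)\sigma_s(\bw\cdot\bx_j),\\
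K^{[\bw]}_{ij}(s)&=\EE\,\sigma_s'(\bw\cdot\bx_i)\sigma_s'(\bw\cdot\bx_j)\,\bx_i\cdot\bx_j .
\end{align*}
We write $\lambda(s)=\lambda_{\min}(\bK(s))$ and $\bK_p=\kappa_p^{-2}\bK(s_p)$.

\medskip\noindent\textbf{Assumption 1} \emph{The number $\lambda:=\min_p\lambda_{\min}(\bK_p)$ is positive.}

\begin{remark}
Assumption 1 holds if no two inputs are parallel, because $\nabla F_{\bu}$ then jumps across $\bx_i^\perp$ whenever $u_i\ne0$; see \cite[Theorem 3.1]{du}. The diagonal entries of $\bK_p$ are at most $2$, so $\lambda\le2$ and $\operatorname{tr}\bK_p\le2n$.
\end{remark}

\begin{theorem}\label{kernel}
For all $s\ge0$,
\[
\bK(s)=(1-s/2)^2\bK(0)+(s/2)^2\bK(2).
\]
In particular, $\lambda(s)$ is nondecreasing on $[2,\infty)$, and $\bK(s)\succeq\frac{s^2}4\bK(1)$ for $s\ge4$.
\end{theorem}

\begin{proof}
We have $\sigma_s(z)=(1-s/2)z+(s/2)|z|$. In both kernels the cross terms are odd in $\bw$, so they have mean zero. For $s\ge2$ both coefficients increase. For $s\ge4$ both are at least $s^2/16$, and $\bK(0)+\bK(2)=4\bK(1)$. \qed
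\end{proof}

\begin{remark}
We do not use the monotonicity for all $s\ge0$ stated in \cite[Theorem 1]{ych}. Its hypothesis asks a matrix with zero diagonal to be positive definite, and under our assumption the conclusion can fail: for $n=1$, $\lambda(s)=(1+(1-s)^2)|\bx_1|^2$.
\end{remark}

We now fix the scales of the analysis. Let
\[
Y^2=\max_p\bs f\TT\bK(s_p)^{-1}\bs f,\qquad \mu^2=1+\beta^2/\lambda,\qquad \gamma=L^{-c_0}.
\]
Here $c_0$ is a large absolute constant. No exponent hidden in $\lesssim$ depends on $c_0$, so every quantity $\lesssim\gamma$ below is at most $\varepsilon/100$. Put
\[
r=\mu\sqrt{\frac n{m\lambda}},\quad \tau=\frac r\gamma,\quad \alpha=\gamma^2\lambda,\quad
\bar\rho=\sqrt{\frac{\alpha^3}n},\quad R=\sqrt m\,\bar\rho .
\]
The number $r$ will bound the motion of one neuron of the center, $\tau$ is a smoothing length, and $R$ is the radius of the ball around the center. From now on we assume
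\begin{equation}\label{width}
m\ge\gamma^{-8}\lambda^{-3}\big(\mu^2n^{5/3}+nY^2\big).
\end{equation}
Direct substitution gives
\begin{equation}\label{scales}
\tau\le\alpha n^{-1/3},\qquad Y\le\gamma R,\qquad
r\big(\sqrt\tau+n^{1/6}\bar\rho^{2/3}+\bar\rho/\tau\big)\le3\gamma\bar\rho .
\end{equation}
Moreover $nM\le m$ and $n/m\le2r^2\le\tau$, and each of $\gamma,\lambda,\tau,\bar\rho$ is at least $1/m$.

Let $\mathcal H=L^2(\fN(\bs0,\bI_{d+1});\sR^{d+1})$. Define $\fA_p:\mathcal H\to\sR^n$ through its adjoint, $(\fA_p^*\bu)(a,\bw)=(F_{\bu}(\bw),a\nabla F_{\bu}(\bw))$. Put $\bK_{qp}=\fA_q\fA_p^*$, so that $\bK_{pp}=\bK_p$, and put $|\bu|_p^2=\bu\TT\bK_p\bu$. With $\bs\eta\sim\fN(\bs0,\bI)$, the smoothed gradient is
\[
U_{\bu}(\bw)=\EE_{\bs\eta}\nabla F_{\bu}(\bw+\tau\bs\eta)=\sum_iu_i\chi(\bw\cdot\bar\bx_i)\bx_i,
\qquad \chi(z)=\EE\,\varphi_p'(z+\tau\eta_1).
\]
We have $|\chi|\le1$, the function $\chi-\varphi_p'$ is odd, and
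\begin{equation}\label{chi}
|\chi(z)-\varphi_p'(z)|\le e^{-z^2/2\tau^2},\qquad \tau|\chi'(z)|\le e^{-z^2/2\tau^2}.
\end{equation}
Finally, $N(\bw)=\sum_ie^{-(\bw\cdot\bar\bx_i)^2/2\tau^2}\le n$ is a soft count of the hyperplanes $\bx_i^\perp$ within distance $\tau$ of $\bw$.

\begin{proposition}\label{static}
Let $\tilde\bt=(\tilde a_k,\tilde\bw_k)_k\sim\fN(\bs0,\bI)$, let $z_{ki}=\tilde\bw_k\cdot\bar\bx_i$, and let $\tilde\bJ_p$ be the Jacobian of $\Phi_p$ at $\tilde\bt$. W.o.p., the following hold for all $p,q$, all unit vectors $\bu$, and all $\rho_1,\dots,\rho_m\ge0$:

(i) $\max_{k,i}(|\tilde a_k|+|z_{ki}|)\lesssim1$ and $\frac1m\sum_kN(\tilde\bw_k)\lesssim n\tau$;

(ii) $\|\bK_q^{-1/2}(\tilde\bJ_q\tilde\bJ_p\TT-\bK_{qp})\bK_p^{-1/2}\|\lesssim r$;

(iii) $\frac1m\sum_k\big(|\nabla F_{\bu}|^2+|U_{\bu}|^2+\tau^2\|\nabla U_{\bu}\|_F^2\big)(\tilde\bw_k)\lesssim|\bu|_p^2$;

(iv) $\frac1m\sum_k|\nabla F_{\bu}(\tilde\bw_k)-U_{\bu}(\tilde\bw_k)|^2\lesssim\alpha$;

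(v) $\frac1m\sum_k\big(\sum_i|u_i|\mathbf 1\{|z_{ki}|\le\rho_k\}\big)^2\lesssim\alpha+\frac n{m\alpha^2}\sum_k\rho_k^2$.
\end{proposition}

\begin{proof}
Part (i) follows from Gaussian tails, the bound $\EE N\le n\tau$, and the scalar case of \eqref{bern} in the appendix. For (ii), multiply the Jacobian of one neuron by $\bK_p^{-1/2}$ and stack the results over $p$. Then \eqref{bern} applies with $\|\bS\|\le M$ and $b=CnM/\lambda$.

For (iii), note that $\tau\nabla U_{\bu}(\bw)=\EE_{\bs\eta}[\nabla F_{\bu}(\bw+\tau\bs\eta)\bs\eta\TT]$. By the inequalities of Jensen and Bessel, both $|U_{\bu}|^2$ and $\tau^2\|\nabla U_{\bu}\|_F^2$ are at most $\EE_{\bs\eta}|\nabla F_{\bu}(\bw+\tau\bs\eta)|^2$. Since $\nabla F_{\bu}$ is homogeneous of degree zero, the left side of (iii) has mean at most $3|\bu|_p^2$. Now multiply by $\bK_p^{-1/2}$ and use \eqref{bern} with $b=Cn/\lambda$.

The last two parts use the fact that $\lambda$ forces the inputs to be separated (compare \cite{kmm}). Let $\vartheta_{ij}$ be the angle between $\bx_i$ and $\bx_j$. Test $\bK_p$ on the vector whose only nonzero entries are $1/|\bx_i|$ and $-1/|\bx_j|$, in positions $i$ and $j$. The signs of $\bw\cdot\bx_i$ and $\bw\cdot\bx_j$ differ with probability $\vartheta_{ij}/\pi$, so
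\[
2\lambda\le2\vartheta_{ij}^2+4\vartheta_{ij}/\pi\le8\vartheta_{ij}.
\]
Consequently, for each $i$ at most one $j$ has $\vartheta_{ij}>\pi-\lambda/8$. Every other $j\ne i$ satisfies $\sin\vartheta_{ij}\ge\lambda/10$, and we call such pairs separated.

For (iv), let $h=\chi-\varphi_p'$. The mean of the quadratic form has entries $\bx_i\cdot\bx_j\,\EE h(z_{1i})h(z_{1j})$, all at most $\tau$ in absolute value by \eqref{chi}. For a separated pair, the joint density $P$ of $(z_{1i},z_{1j})$ satisfies $|\partial_1\partial_2P|\le C\lambda^{-3}$. As $h$ is odd, we may replace $P$ by its part that is odd in each variable. This gives
\[
|\EE h(z_{1i})h(z_{1j})|\le C\lambda^{-3}\Big(\int|zh(z)|\dd z\Big)^2\le C\tau^4\lambda^{-3}.
\]
Since $n\tau^3\le\lambda^3$, the absolute row sums are at most $C\tau$. Now \eqref{bern} with $b=Cn$ gives (iv).

For (v), let $0\le l\le\lceil\log_2m\rceil$. Let $h_l$ be the indicator of $[-2^{-l}\alpha,2^{-l}\alpha]$ with the frequencies in $[-1/\alpha,1/\alpha]$ removed. The removed part is bounded by $2^{-l}$. Thus $|h_l|\le2$, and $\|h_l\|_{L^2}^2\le2\alpha$ by Plancherel's theorem. For a separated pair,
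\[
\EE h_l(z_{1i})h_l(z_{1j})=\frac1{(2\pi)^2}\iint\hat h_l(v)\hat h_l(v')\,e^{-|v\bar\bx_i+v'\bar\bx_j|^2/2}\dd v\dd v'.
\]
If $|v'|\ge1/\alpha$, the integral of the exponential over $v$ equals
\[
\sqrt{2\pi}\,e^{-v'^2\sin^2\vartheta_{ij}/2}\le\sqrt{2\pi}\,e^{-\gamma^{-4}/200}\le1/n .
\]
The same holds with $v$ and $v'$ exchanged. By Schur's test, the expectation is at most $C\alpha/n$ in absolute value. For the remaining pairs it is at most $C\alpha$, by the Cauchy--Schwarz inequality. Therefore \eqref{bern} gives, w.o.p.\ and for all $l$ and $\bu$,
\begin{equation}\label{high}
\frac1m\sum_k\Big(\sum_i|u_i|h_l(z_{ki})\Big)^2\lesssim\alpha .
\end{equation}
If $\rho_k>\alpha$, the $k$-th square in (v) is at most $n\le n\rho_k^2/\alpha^2$. Otherwise take the largest $l$ with $2^{-l}\alpha\ge\rho_k$. Then
\[
\sum_i|u_i|\mathbf 1\{|z_{ki}|\le\rho_k\}\le\sqrt n\max\Big\{\frac{2\rho_k}\alpha,\frac1m\Big\}+\Big|\sum_i|u_i|h_l(z_{ki})\Big| .
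\]
Squaring, averaging over $k$, and summing \eqref{high} over $l$ proves (v). \qed
\end{proof}

\subsection{Gradient of a Gaussian residual}

A neuron that moves by $\rho$ can cross about $n\rho$ hyperplanes. The next proposition shows that, for a Gaussian residual, the resulting jumps of the gradient partly cancel in every direction of motion, whatever the dimension.

\begin{proposition}\label{osc}
Let $\bw\sim\fN(\bs0,\bI)$, and let $\bg\in\sR^n$ be an independent centered Gaussian vector with covariance at most $\varsigma^2\bI$. W.o.p., for all $\rho\in[1/m,1]$ and all regular $\bw'$ with $|\bw'-\bw|\le2\rho$,
\[
|\nabla F_{\bg}(\bw')-\nabla F_{\bg}(\bw)|\lesssim\varsigma\Big((n\rho)^{2/3}+\sqrt{N(\bw)}+\sqrt n\min\{1,\rho/\tau\}\Big).
\]
\end{proposition}

\begin{proof}
Fix a dyadic $\rho\in[1/m,4]$. Let $B$ be the closed ball of radius $\rho$ about $\bw$, and let $Q$ be the number of indices $i$ for which $\bx_i^\perp$ meets $B$. Then $Q\le n$, and $Q\le2N(\bw)$ if $\rho\le\tau$. So it suffices to prove the bound $\varsigma((n\rho)^{2/3}+\sqrt Q)$ for regular $\bw'\in B$. Let $\mathcal F$ be the set of sign patterns $(\operatorname{sign}\bw'\cdot\bx_i)_i$ of these points.

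We first count the sets shattered by $\mathcal F$. Suppose that $E$ is shattered and has $j\ge1$ elements. The image of $B$ under $\bw'\mapsto(\bw'\cdot\bx_i)_{i\in E}$ is convex and meets every open orthant, so it contains $\bs0$ in its interior. Hence the vectors $\bx_i$, $i\in E$, are linearly independent, and the projection of $\bw$ on their span has norm at most $\rho$. For a given $E$ this has probability at most $(C\rho/\sqrt j)^j$. Put $Z(v)=\sum_Ev^{|E|}$, summed over the shattered sets. Then
\[
\EE Z(v)\le1+\sum_{j\ge1}\Big(\frac{Cn\rho v}{j^{3/2}}\Big)^j
\le\Big(\sum_{j\ge0}\frac{(Cn\rho v)^{2j/3}}{j!}\Big)^{3/2}\le e^{C(n\rho v)^{2/3}}.
\]
By Markov's inequality at dyadic values of $v$ and monotonicity, w.o.p.
\begin{equation}\label{Z}
\log Z(v)\le C(n\rho v)^{2/3}+CL\qquad\text{for all }v\in[1/n,1].
\end{equation}

Next we bound the packing numbers of $\mathcal F$. Consider $e^H$ patterns with pairwise Hamming distances at least $\ell$, where $H\ge1$. Keep each index independently with probability $v=\min\{1,3H/\ell\}\ge1/n$. With probability at least $\frac12$, the restrictions of these patterns to the kept indices are all distinct. By Proposition \ref{pajor}, the expected number of distinct restrictions is at most $Z(v)$. Thus $e^H\le2Z(v)$, and \eqref{Z} gives
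\begin{equation}\label{pack}
H\le C(n\rho/\ell)^2+CL .
\end{equation}

Finally, condition on $\bw$. Let $\ell_0$ be the least power of two that is at least $\max\{1,(n\rho)^{2/3}\}$. For $\ell=\ell_0,2\ell_0,\dots$, choose a maximal $\ell$-separated subset of $\mathcal F$. Stop at the first $\ell>Q$, where we choose the pattern of $\bw$ alone. Link each pattern at level $\ell$ to a nearest pattern at level $2\ell$. Along such a link, $\nabla F_{\bg}$ changes by a centered Gaussian vector with second moment at most $2\ell\varsigma^2$. By \eqref{pack}, \eqref{gauss} and a union bound, w.o.p.\ all these changes are
\[
\lesssim\varsigma\big(n\rho/\sqrt\ell+\sqrt\ell\big).
\]
Their sum over the levels is $\lesssim\varsigma((n\rho)^{2/3}+\sqrt Q)$. Every pattern in $\mathcal F$ is within distance $\ell_0-1\le2(n\rho)^{2/3}$ of level $\ell_0$. This last step costs at most $2(n\rho)^{2/3}\max_i|g_i|\lesssim\varsigma(n\rho)^{2/3}$. \qed
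\end{proof}

\subsection{The moving center in the $p$-th iteration}

The initial output depends on the neurons. Our first step is to replace it by a Gaussian vector that is independent of them.

\begin{lemma}\label{couple}
On an enlarged probability space there exist $\tilde{\bs a}\sim\fN(\bs0,\bI_m)$ and a centered Gaussian element $v_0$ of $\mathcal H$ with covariance at most the identity, such that $\tilde{\bs a}$, $(\bw_k(0))_k$, $v_0$ and $\bs\xi$ are independent and, w.o.p.,
\[
\max_k|a_k(0)-\tilde a_k|\lesssim\sqrt\tau,\qquad
\max_p\big|\bK_p^{-1/2}\big(\Phi_p(\bt(0))-\fA_pv_0\big)\big|\lesssim\sqrt{n\tau}.
\]
\end{lemma}

\begin{proof}
We omit the argument $t=0$. Stack the vectors $\bK_p^{-1/2}(\varphi_p(\bw\cdot\bx_i))_i$ into $\bs h(\bw)\in\sR^{nM}$, and stack the operators $\bK_p^{-1/2}\fA_p$ into $\mathcal B$. We must compare $\mathcal Bv_0$ with $\bs o=m^{-1/2}\sum_ka_k\bs h(\bw_k)$. We have $\bS:=\EE\bs h\bs h\TT\preceq\mathcal B\mathcal B^*\preceq M\bI$. Hence $\bS^{1/2}=\mathcal B\mathcal C$ for a contraction $\mathcal C:\sR^{nM}\to\mathcal H$.

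Let $\bs\Pi$ project onto the span $E$ of the eigenvectors of $\bS$ with eigenvalue at least $\tau$. Let $\bB:\sR^m\to E$ have columns $m^{-1/2}\bS^{-1/2}\bs\Pi\bs h(\bw_k)$, and write $\bB=(\bB\bB\TT)^{1/2}\bs O$ with $\bs O\bs O\TT=\bI_E$. Take an independent standard Gaussian $\bs\eta'\in\sR^{nM}$, and set
\[
\bs\eta=\bs O\bs a+(\bI-\bs\Pi)\bs\eta',\qquad
\tilde{\bs a}=\bs a+\bs O\TT(\bs\Pi\bs\eta'-\bs O\bs a),\qquad v_0=\mathcal C\bs\eta .
\]
Given the $\bw_k$, the map $(\bs a,\bs\eta')\mapsto(\tilde{\bs a},\bs\eta)$ is orthogonal. This proves the assertions about the laws.

By \eqref{bern} with $b=CnM/(\lambda\tau)$, w.o.p.\ $\|\bB\bB\TT-\bI_E\|\lesssim r/\sqrt\tau\le\sqrt\tau$. The columns of $\bB$, and hence those of $\bs O$, have norm $\lesssim\sqrt\tau$ w.o.p. This gives the bound on $a_k-\tilde a_k$. Next,
\[
\bs o-\mathcal Bv_0=\bS^{1/2}\big((\bB\bB\TT)^{1/2}-\bI_E\big)\bs\Pi\bs\eta+(\bI-\bs\Pi)\bs o-(\bI-\bs\Pi)\bS^{1/2}\bs\eta .
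\]
The first and third terms are $\lesssim\sqrt\tau\,|\bs\eta|\lesssim\sqrt{n\tau}$. Given the $\bw_k$, the second is Gaussian with second moment $\frac1m\sum_k|(\bI-\bs\Pi)\bs h(\bw_k)|^2$. This quantity has mean at most $nM\tau$, and it is $\lesssim n\tau$ w.o.p.\ by \eqref{bern}. \qed
\end{proof}

Let $T=\lceil40\lambda^{-1}\log m\rceil$, and fix lengths $\ell_1,\dots,\ell_M\in[0,T]$. We work on consecutive closed intervals $I_1,\dots,I_M$ of these lengths, regarded as disjoint. Time integrals are taken over their union. Start from $v=v_0$, $\tilde\bw_k=\bw_k(0)$, $\bar a_k=a_k(0)$ and the $\tilde a_k$ of Lemma \ref{couple}. On $I_p$, put $\bg=\fA_pv-\bs\xi/\kappa_p$ and solve
\begin{equation}\label{ode}
\begin{aligned}
\dot v&=-\fA_p^*\bg, &\qquad
\dot{\tilde\bw}_k&=-m^{-1/2}\,\tilde a_kU_{\bg}(\tilde\bw_k),\\
\dot{\bar a}_k&=-m^{-1/2}F_{\bg}(\tilde\bw_k), &
\dot{\tilde a}_k&=-m^{-1/2}\big(\dv U_{\bg}(\tilde\bw_k)-\tilde\bw_k\cdot U_{\bg}(\tilde\bw_k)\big).
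\end{aligned}
\end{equation}
Thus $\bg$ is the residual of the infinite-width dynamics with $\bs f=\bs0$. We call $\tilde\bt=(\tilde a_k,\tilde\bw_k)_k$ the \emph{shadow} and $\bar\bt=(\bar a_k,\tilde\bw_k)_k$ the \emph{center}. They share their hidden weights, and $\bar\bt$ starts at $\bt(0)$.

\begin{lemma}\label{invariant}
At each fixed time, $\tilde\bt$ is standard Gaussian and independent of $\bg$. The vector $\bg$ is centered Gaussian with covariance at most $\varsigma(t)^2\bI$, where $\varsigma$ is deterministic and
\begin{equation}\label{intsigma}
\varsigma\le M\mu\sqrt{2n},\qquad \int\varsigma\dd t\lesssim r\sqrt{m/n}.
\end{equation}
\end{lemma}

\begin{proof}
Condition on $(v_0,\bs\xi)$, which determines $\bg$. The vector field that moves $(\tilde a_k,\tilde\bw_k)$ is smooth and has linear growth. If $P$ is the standard Gaussian density on $\sR^{d+1}$, then
\[
\partial_a\big[(\dv U_{\bg}-\bw\cdot U_{\bg})P\big]+\dv_{\bw}\big[aU_{\bg}P\big]=0 .
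\]
By Liouville's theorem, the shadow neurons remain independent standard Gaussians under this conditioning. This proves the first claim.

Let $t'$ be the time elapsed in $I_p$. If $v^-$ and $\bg^-$ denote the values at $t'=0$, then
\[
\bg=e^{-t'\bK_p}\bg^-,\qquad
v=e^{-t'\fA_p^*\fA_p}v^-+\fA_p^*\bK_p^{-1}(\bI-e^{-t'\bK_p})\bs\xi/\kappa_p .
\]
By induction on $p$, the vector $\bK_p^{-1/2}\bg^-$ is a contraction applied to $v_0$, plus a matrix of norm at most $M\lambda^{-1/2}$ applied to $\bs\xi$. So the covariance of $\bg$ is at most $M^2\mu^2\bK_pe^{-2t'\bK_p}$. We may take $\varsigma^2=M^2\mu^2\min\{2n,1/t'\}$, and then $\int\varsigma\dd t\le2M^2\mu\sqrt T$. \qed
\end{proof}

Write $N_k=N(\tilde\bw_k)$. Call a time $t\in I_p$ \emph{good} if all $\tilde\bw_k$ are regular, Proposition \ref{static} holds for $\tilde\bt$, Proposition \ref{osc} holds for every pair $(\tilde\bw_k,\bg)$, and, at every $\bw=\tilde\bw_k$,
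\begin{equation}\label{good}
\begin{aligned}
|\bg|_p+|F_{\bg}|+|\nabla F_{\bg}|+|U_{\bg}|+|\bw\cdot U_{\bg}|&\lesssim\varsigma\sqrt n,\\
|\nabla F_{\bg}-U_{\bg}|+\tau|\dv U_{\bg}|&\lesssim\varsigma\sqrt{N_k}.
\end{aligned}
\end{equation}
By Lemma \ref{invariant}, \eqref{chi} and \eqref{gauss}, each fixed time is good w.o.p.

The remaining, bad, times are harmless. Let $\mathcal M(t)$ be the maximum of $1$ and all of $|\tilde a_k|,|\bar a_k|,|z_{ki}|,|g_i|$. Each fixed moment of $\mathcal M(t)$ is bounded by a power of $m$. The Cauchy--Schwarz and Markov inequalities therefore show that, for any fixed $C$, w.o.p.
\begin{equation}\label{bad}
\int_{\text{bad times}}(m\mathcal M)^C\dd t\le m^{-10},\quad\text{and every $I_p$ starts at a good time.}
\end{equation}
Every velocity or force that we estimate below only at good times is at most $(m\mathcal M)^C$ at almost all times. So the bad times add at most $m^{-10}$ to its integral, and we omit this term.

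For $t\in I_p$, define a smoothed Jacobian $\bA(t)$ and the output errors $\bs\nu_q(t)$ by
\[
\bA\TT\bu=m^{-1/2}\big(F_{\bu}(\tilde\bw_k),\,\bar a_kU_{\bu}(\tilde\bw_k)\big)_k,\qquad
\bs\nu_q=\Phi_q(\bar\bt)-\fA_qv .
\]
At good times, $\bar\bJ_q$ denotes the Jacobian of $\Phi_q$ at $\bar\bt$.

\begin{proposition}\label{shadow}
W.o.p., \eqref{bad} and the following statements hold.

(i) At good times in $I_p$, $|\bar\bJ_p\TT\bg+\dot{\bar\bt}|\lesssim\varsigma\sqrt{n\tau}$.

(ii) For every $q$, $\sup_t|\bK_q^{-1/2}\bs\nu_q|+\int|\bK_q^{-1/2}\dot{\bs\nu}_q|\dd t\lesssim\gamma R$.

(iii) For every $p$, $\int_{I_p}\|\bK_p^{-1/2}\dot\bA\|\dd t\lesssim\gamma$.

(iv) For all $t\in I_p$, all $\bu$, all $\bt$ with $|\bt-\bar\bt(t)|\le R$, and all $\bJ\in\mathcal J_p(\bt)$,
\[
\big||\bA\TT\bu|-|\bu|_p\big|\lesssim\gamma|\bu|_p,\qquad \|\bJ-\bA\|\lesssim\gamma\sqrt\lambda .
\]
\end{proposition}

\begin{proof}
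At good times, \eqref{ode} and \eqref{good} give
\begin{equation}\label{speed}
|\dot{\bar a}_k|+|\dot{\tilde\bw}_k|\lesssim\varsigma\sqrt{\frac nm},\qquad
|\dot{\bar a}_k-\dot{\tilde a}_k|\lesssim\frac\varsigma{\sqrt m}\Big(\frac{\sqrt{N_k}}\tau+\sqrt n\Big).
\end{equation}
Integrate the second bound with \eqref{intsigma} and Lemma \ref{couple}, using first $N_k\le n$ and then $\sum_kN_k\lesssim mn\tau$. At all times we obtain
\begin{equation}\label{adiff}
\max_k|\bar a_k-\tilde a_k|\lesssim\sqrt\tau+r/\tau\lesssim\gamma,\qquad
|\bar{\bs a}-\tilde{\bs a}|\lesssim\sqrt m\,\big(\sqrt\tau+r/\sqrt\tau\big)\lesssim\sqrt{m\tau}.
\end{equation}
In particular, $|\bar a_k|\lesssim1$ at good times.

(i) The $k$-th blocks of $\tilde\bJ_p\TT\bg+\dot{\bar\bt}$ and of $(\bar\bJ_p-\tilde\bJ_p)\TT\bg$ are
\[
m^{-1/2}\big(0,\ \tilde a_k(\nabla F_{\bg}-U_{\bg})(\tilde\bw_k)\big)\quad\text{and}\quad
m^{-1/2}\big(0,\ (\bar a_k-\tilde a_k)\nabla F_{\bg}(\tilde\bw_k)\big).
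\]
Both vectors have norm $\lesssim\varsigma\sqrt{n\tau}$, by \eqref{good} and \eqref{adiff}.

(ii) At good times in $I_p$,
\[
\dot{\bs\nu}_q=(\bar\bJ_q-\tilde\bJ_q)\dot{\bar\bt}+\tilde\bJ_q(\dot{\bar\bt}+\tilde\bJ_p\TT\bg)+(\bK_{qp}-\tilde\bJ_q\tilde\bJ_p\TT)\bg .
\]
Multiply by $\bK_q^{-1/2}$. By duality and Proposition \ref{static}(iii), the first term has norm $\lesssim|\bar{\bs a}-\tilde{\bs a}|\max_k|\dot{\tilde\bw}_k|\lesssim\varsigma\sqrt{n\tau}$. By Proposition \ref{static}(ii) and the proof of (i), the second has norm $\lesssim\varsigma\sqrt{n\tau}$, and the third has norm $\lesssim r|\bg|_p\lesssim\varsigma\sqrt{n\tau}$. By \eqref{intsigma} and \eqref{scales}, the integral is $\lesssim\sqrt m\,r\sqrt\tau\lesssim\gamma R$. Lemma \ref{couple} gives the same bound for the initial value.

(iii) At good times, the $k$-th block of $\dot\bA\TT\bu$ is
\[
m^{-1/2}\big(\nabla F_{\bu}\cdot\dot{\tilde\bw}_k,\ \dot{\bar a}_kU_{\bu}+\bar a_k(\nabla U_{\bu})\dot{\tilde\bw}_k\big),
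\]
evaluated at $\tilde\bw_k$. Proposition \ref{static}(iii) and \eqref{speed} give $\|\bK_p^{-1/2}\dot\bA\|\lesssim\varsigma\tau^{-1}\sqrt{n/m}$. The integral is $\lesssim r/\tau=\gamma$.

(iv) First let $t$ be good, let $|\bu|=1$, and allow $|\bt-\bar\bt|\le2R$. Proposition \ref{static}(iii),(iv) and \eqref{adiff} give $|(\bA-\tilde\bJ_p)\TT\bu|\lesssim\gamma|\bu|_p+\sqrt\alpha\lesssim\gamma|\bu|_p$. With Proposition \ref{static}(ii), this proves the first bound.

Let $\rho_k$ be the norm of the $k$-th block of $\bt-\bar\bt$. The $k$-th block of $\sqrt m\,(\bJ-\bA)\TT\bu$ consists of $F_{\bu}(\bw_k)-F_{\bu}(\tilde\bw_k)$, which is at most $\sqrt n\rho_k$ in absolute value, and of
\[
(a_k-\bar a_k)\nabla F_{\bu}(\bw_k)+\bar a_k\big(\nabla F_{\bu}(\bw_k)-\nabla F_{\bu}(\tilde\bw_k)\big)+\bar a_k(\nabla F_{\bu}-U_{\bu})(\tilde\bw_k).
\]
The first term here has norm at most $\sqrt n\rho_k$. In the second, only the indices with $|z_{ki}|\le\rho_k$ contribute. So Proposition \ref{static}(iv),(v) gives
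\[
\|\bJ-\bA\|^2\lesssim\alpha+\frac{nR^2}{m\alpha^2}=2\alpha=2\gamma^2\lambda .
\]

For general $t\in I_p$, consider the supremum of the good times in $I_p$ not exceeding $t$. Between that time and $t$, both $\bar\bt$ and $\bA$ change by at most $m^{-10}$, by \eqref{bad}. Both are continuous on $I_p$, so the bounds persist with radius $R$. \qed
\end{proof}

\subsection{Convergence of HRTA}

We can now prove the main result. The finite-width Gram matrices of the $p$-th iteration are $\bs G_p(\bt)=\kappa_p^2\bJ\bJ\TT$ with $\bJ\in\mathcal J_p(\bt)$.

\begin{theorem}\label{main}
There is an absolute constant $C$ with the following property. Let $\varepsilon,\delta\in(0,\frac12]$ and $s_1,\dots,s_M>0$, and suppose that Assumption 1 holds. Put
\[
\lambda=\min_p\frac{\lambda(s_p)}{\max\{1,s_p\}^2},\qquad Y^2=\max_p\bs f\TT\bK(s_p)^{-1}\bs f ,
\]
and suppose that
\[
m\ge\Big(\frac{2M}\varepsilon\log\frac{em}\delta\Big)^{C}\,
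\frac{(1+\beta^2/\lambda)\,n^{5/3}+nY^2}{\lambda^3}.
\]
Then, with probability at least $1-\delta$ over $\bt(0)$ and $\bs\xi$, the following holds for all switching times and all solutions of \eqref{flow}. For every $p$ and every $t\in[t_{p-1},t_p)$,
\begin{gather}
(1-\varepsilon)\bK(s_p)\preceq\bs G_p(\bt(t))\preceq(1+\varepsilon)\bK(s_p),\label{gram}\\
\fR_{S,s_p}(\bt(t))\le\fR_{S,s_p}(\bt(t_{p-1}))\exp\Big(-2(1-\varepsilon)\lambda(s_p)\frac{t-t_{p-1}}n\Big).\label{rate}
\end{gather}
In particular, $\bt(t)$ converges to a parameter at which $\fR_{S,s_M}$ vanishes.
\end{theorem}

\begin{proof}
Take $C=8c_0$, so that \eqref{width} holds. There are at most $e^{O(L)}$ tuples $(\ell_p)$ of multiples of $m^{-20}$ in $[0,T]$. With probability at least $1-\delta$, Proposition \ref{shadow} holds for all of them. The rest of the argument is deterministic, and we use the time of \eqref{nflow}.

Given a solution, let $\ell_p$ be the largest multiple of $m^{-20}$ not exceeding $\min\{t_p-t_{p-1},T\}$. Identify $I_p$ with the first $\ell_p$ units of the $p$-th iteration. During the rest of that iteration, which we call idle, freeze all variables of \eqref{ode}. Put
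\[
\bD=\bt-\bar\bt,\qquad \bz=\bA^+(\bs\nu_p-\bs f/\kappa_p),\qquad \bA^+=\bA\TT(\bA\bA\TT)^{-1}.
\]
By Proposition \ref{shadow}(iv), $\|\bA^+\bK_p^{1/2}\|\le2$. Also $|\bK_p^{-1/2}\bs f/\kappa_p|\le Y\le\gamma R$. On $I_p$,
\[
\dot\bz=\bA^+\dot{\bs\nu}_p-\bA^+\dot\bA\bz+(\bI-\bA^+\bA)(\bA^+\dot\bA)\TT\bz .
\]
Hence Proposition \ref{shadow}(ii),(iii) gives
\begin{equation}\label{zeta}
\sup_t|\bz|+(\text{total variation of }\bz)\lesssim\gamma R,
\end{equation}
where the variation includes the $M-1$ jumps at the switching times.

We have $\bD(0)=\bs0$. Let $t^*$ be the first time at which $|\bD|=R$ or one of the $m$ blocks satisfies $|\bD_k|=1$. All estimates below are made up to time $t^*$, and we show that $t^*=\infty$.

\emph{Step 1: decay of the loss.} Proposition \ref{shadow}(iv) implies \eqref{gram}. Since $\frac{\mathrm d}{\mathrm dt}|\be|^2=-2|\bJ\TT\be|^2$, it also implies \eqref{rate}. Put
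\[
\hat\be=\be-\bg=\Phi_p(\bt)-\Phi_p(\bar\bt)+\bA\bz .
\]
Integrating along the segment from $\bar\bt$ to $\bt$ and using Proposition \ref{shadow}(iv), we get
\begin{equation}\label{aim}
|\bJ(\bD+\bz)-\hat\be|\lesssim\gamma\sqrt\lambda\,R\qquad\text{for all }\bJ\in\mathcal J_p(\bt).
\end{equation}
Now $\|\bJ\|\le2\sqrt n$ by \eqref{gram}, and each iteration starts at a good time. So \eqref{aim} and \eqref{good} show that $|\be|\le m^2$ at that time. An idle period either is shorter than $m^{-20}$, or begins after $|\be|$ has decayed by the factor $e^{-\lambda T/2}\le m^{-20}$. In the second case it continues to decay at rate at least $\lambda/2$. Therefore $\bt$ travels a total distance of at most $m^{-10}$ during the idle periods.

\emph{Step 2: the force on $\bD$.} On $I_p$,
\[
\dot\bD=-\bJ\TT\hat\be-\bs b,\qquad \bs b=\bJ\TT\bg+\dot{\bar\bt}.
\]
At a good time, put $\rho_k=\max\{|\bD_k|,1/m\}\le1$ and
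\[
O_k=\varsigma\Big((n\rho_k)^{2/3}+\sqrt{N_k}+\sqrt n\min\{1,\rho_k/\tau\}\Big).
\]
By Proposition \ref{osc}, $|\nabla F_{\bg}(\bw_k)-\nabla F_{\bg}(\tilde\bw_k)|\lesssim O_k$. Together with \eqref{good}, the same proposition gives
\[
|F_{\bg}(\bw_k)-F_{\bg}(\tilde\bw_k)|+|a_k-\bar a_k|\,|\nabla F_{\bg}(\tilde\bw_k)|
\lesssim\rho_k(\varsigma\sqrt n+O_k)\lesssim O_k .
\]
As $|a_k|\lesssim1$, the $k$-th block of $(\bJ-\bar\bJ_p)\TT\bg$ has norm $\lesssim O_k/\sqrt m$. We have $\frac1m\sum_k\rho_k^2\le2\bar\rho^2$. Jensen's inequality and Proposition \ref{shadow}(i) now yield
\[
|\bs b|\lesssim\varsigma\sqrt n\,\big(n^{1/6}\bar\rho^{2/3}+\sqrt\tau+\bar\rho/\tau\big).
\]
By \eqref{intsigma} and \eqref{scales},
\begin{equation}\label{force}
\int|\bs b|\dd t\lesssim\gamma R .
\end{equation}

\emph{Step 3: the distance to the center.} We have $|\bD+\bz|\le2R$. On $I_p$,
\begin{align*}
\frac{\mathrm d}{\mathrm dt}|\bD+\bz|^2
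&=-2\,\hat\be\cdot\bJ(\bD+\bz)+2(\dot\bz-\bs b)\cdot(\bD+\bz)\\
&\le-|\hat\be|^2+|\bJ(\bD+\bz)-\hat\be|^2+4R\big(|\bs b|+|\dot\bz|\big).
\end{align*}
The intervals $I_p$ have total length at most $MT\lesssim1/\lambda$. Integrate, and add the jumps of $\bz$ and the motion during the idle periods. By \eqref{zeta}, \eqref{aim} and \eqref{force},
\[
\sup_t|\bD+\bz|^2+\int|\hat\be|^2\dd t\lesssim\gamma R^2 .
\]
Hence $|\bD|\le R/2$. The Cauchy--Schwarz inequality also gives $\int|\hat\be|\dd t\lesssim R/\sqrt\lambda$.

\emph{Step 4: single neurons.} At good times, $O_k\le3\varsigma n^{2/3}$. So Step 2, \eqref{good} and \eqref{speed} give
\[
|\dot\bD_k|\lesssim m^{-1/2}\big(\sqrt n\,|\hat\be|+\varsigma n^{2/3}\big).
\]
After integration,
\[
|\bD_k|\lesssim R\sqrt{\frac n{m\lambda}}+rn^{1/6}+m^{-10}=\gamma^3\lambda+\gamma\tau n^{1/6}+m^{-10}\lesssim\gamma .
\]
Thus $|\bD_k|\le\frac12$ for every $k$.

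Since $\bD$ is continuous, Steps 3 and 4 show that $t^*=\infty$. So \eqref{gram} and \eqref{rate} hold for all time. In the last iteration, $|\dot\bt|\le2\sqrt n\,|\be|$ decays exponentially, and $\bt(t)$ converges to a zero of the loss. \qed
\end{proof}

\begin{corollary}\label{cor}
Suppose that Assumption 1 holds, and let $L=2M\varepsilon^{-1}\log(em/\delta)$. For a suitable absolute constant $C$, the conclusions of Theorem \ref{main} hold in each of the following cases.

(i) \emph{Relaxation, arbitrary labels.} Here $\beta=0$, $|y_i|\le1$, the ReLU eigenvalue $\lambda(1)$ is positive, all $s_p\ge\max\{4,n^{1/6}\lambda(1)^{-1/2}\}$, and $m\ge L^Cn^{5/3}\lambda(1)^{-3}$.

(ii) \emph{Any $s_p$, regular target.} Here $y_i=f(\bx_i)$, where $f$ has norm at most $n^{1/3}$ in the reproducing kernel Hilbert space of each of the $M$ tangent kernels, and $m\ge L^Cn^{5/3}\lambda^{-3}$.

(iii) \emph{Any $s_p$, random labels.} Here $\bs y\sim\fN(\bs0,\bI)$ and $m\ge L^Cn^{5/3}\lambda^{-4}$.
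\end{corollary}

\begin{proof}
In case (i), Theorem \ref{kernel} gives $\lambda\ge\lambda(1)/4$ and $Y^2\le\max_p4n/(s_p^2\lambda(1))\le4n^{2/3}$. In case (ii), $\bs f\TT\bK(s_p)^{-1}\bs f$ is the least squared norm of an interpolant, so $Y^2\le n^{2/3}$. In case (iii), $Y=0$ and $\beta=1$. \qed
\end{proof}

\begin{remark}
Theorem \ref{main} also covers the remaining cases of \cite{ych}. For any labels bounded by $1$ and any $s_p$, we have $Y^2\le n/\lambda$, so the dependence on $n$ is at worst quadratic rather than quartic. The decay constant in \cite{ych} is $\lambda_{\min}(\bK^{[a]}(s_p))+\lambda_{\min}(\bK^{[\bw]}(s_p))$. By Weyl's inequality, ours is at least $2(1-\varepsilon)$ times as large.
\end{remark}

Relaxation thus has two effects in our analysis:

$\bullet$ It lowers the sufficient width. For bounded labels and all $s_p\ge s\ge4$, the term $nY^2$ is at most $4n^2/(s^2\lambda(1))$. It decreases with $s$ until only the cost $n^{5/3}$ of the initial output remains.

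$\bullet$ It raises the decay rate. By Theorem \ref{kernel}, $\lambda(s)\ge s^2\lambda(1)/4$ for $s\ge4$. This concerns continuous time. The largest eigenvalue grows as well, so it does not by itself reduce the number of discrete steps.

\section{Conclusion}\label{conclusion}

We have shown that the HRTA converges to zero loss at the NTK rate, for all switching times, at a width of order $n^{5/3}+nY^2$ up to factors in $\lambda$, $M$, the noise level and logarithms. The inputs are arbitrary, the initialization is standard, and the dimension does not enter. The exponent $5/3$ comes from the mismatch $r^{3/2}$ between a neuron and its shadow, which must stay below $n^{-1/2}$. We do not know whether it is optimal, and nearly linear width remains open in this setting. As in \cite{ych}, the analysis concerns gradient flow; discrete steps and deep networks are left for future work.

\appendix

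\section{Bernstein's Inequality and Pajor's Lemma}

\begin{proposition}[matrix Bernstein inequality \cite{tropp}]
Let $\bs Z_1,\dots,\bs Z_m$ be independent centered symmetric $q\times q$ matrices with $\|\bs Z_k\|\le b$, and let $V=\|\sum_k\EE\bs Z_k^2\|$. For all $t>0$,
\[
\mathbf P\Big(\Big\|\sum_k\bs Z_k\Big\|\ge t\Big)\le2q\exp\Big(-\frac{t^2}{2V+2bt/3}\Big).
\]
\end{proposition}

We use it in the following form. Let $\bB_1,\dots,\bB_m$ be independent and identically distributed matrices with at most $m$ rows. Suppose that $\EE e^{\|\bB_1\|^2/b}\le2$, and put $\bS=\EE\bB_1\bB_1\TT$. Then, w.o.p.,
\begin{equation}\label{bern}
\Big\|\frac1m\sum_k\bB_k\bB_k\TT-\bS\Big\|\lesssim\sqrt{\frac{\|\bS\|b}m}+\frac bm .
\end{equation}
Indeed, discard the terms with $\|\bB_k\|^2>CLb$. W.o.p.\ there are none, and the mean changes by at most $b/m$. For the centered remaining terms, $V\le CLbm\|\bS\|$.

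For a nonzero centered Gaussian vector $\bs z$, diagonalizing the covariance and applying Jensen's inequality gives
\begin{equation}\label{gauss}
\EE\exp\Big(\frac{|\bs z|^2}{4\,\EE|\bs z|^2}\Big)\le\sqrt2 .
\end{equation}

\begin{proposition}[Pajor's lemma \cite{pajor}]\label{pajor}
Say that $\mathcal F\subset\{-1,1\}^q$ shatters $E\subset\{1,\dots,q\}$ if every sign pattern on $E$ is the restriction of an element of $\mathcal F$. Then $\mathcal F$ shatters at least $|\mathcal F|$ sets, the empty set included.
\end{proposition}

\end{document}
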